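# Riesz Bases on the Cube Assembled From a Bounded Number of Neural Network Transfer Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Fixing the input weights and biases of a neural network reduces training to a linear problem, but accurate choices of these parameters typically give ill-conditioned matrices. This paper shows that, on a cube, one hidden layer can provide optimal accuracy and uniform stability together.

Fix a dimension $d$ and an integer $r\ge1$. Suppose that finitely many shifts and dilates of the transfer function combine into a nonzero integrable function whose $r$-th derivative has bounded variation. The hyperbolic tangent qualifies for every $r$, and the ReLU for $r=1$. Then there is a sequence of one-hidden-layer networks, each with at most $m$ neurons, that is a Riesz basis of $L^2((0,1)^d)$ and, after rescaling, of every Sobolev space $H^s((0,1)^d)$ with $0\le s\le r$. Least squares on the first $N$ members has a condition number bounded independently of $N$. It approximates a function and its derivatives, up to smoothness $r$, at the optimal linear rate. The number $m$ and the constants depend on $d$, $r$ and the transfer function, and are not estimated.

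It is also shown that, in one variable, the shifts of a local hyperbolic tangent network of any depth never satisfy the Strang–Fix conditions of order two.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $C,c$ | positive constants, which may change between occurrences |
| $\mathcal H$ | Hilbert transform, with multiplier $-i\,\mathrm{sgn}\,\xi$ |
| $H^s$ | Sobolev space, with $H^0=L^2$ |
| $j$ | level of an index |
| $\ell^s(\Lambda)$ | sequence space with weights $2^{js}$ |
| $m$ | number of neurons in one basis function |
| $N$ | number of basis functions |
| $r$ | largest order of smoothness considered |
| $(u,p)$ | unit normal and offset of the hyperplane $u\cdot x=p$ |
| $X^s$ | Sobolev functions that are even across each face of the cube |
| $\sigma,\ \varphi$ | transfer function and associated bell-shaped function |
| $\Phi_n$ | assembled basis function |
| $\Omega$ | the cube $(0,1)^d$ |

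## 1. Introduction

Feed-forward networks are widely used to emulate physical systems from data and to solve the equations that govern them. Training all of their parameters is a nonlinear and badly conditioned problem [1]. A standard remedy is to prescribe the input weights and biases, group the neurons into basis functions $\Phi_n$, and fit only the coefficients in

$$f_a(x)=\sum_{n=1}^N c_n\Phi_n(x).\tag{1}$$

Meade and Zeldin [2] set out what such a basis should provide. It should be simple to assemble from a few neurons. Its coefficients should be unique, stable, and computable by conventional methods. It should converge quickly, and one set of coefficients should serve for both a function and its derivatives.

They studied bases made of equally spaced shifts of one bell-shaped function, and found that these requirements conflict. When the spacing is a fixed fraction of the bell's width, the basis can be stable, but the hyperbolic tangent converges only to first order. When that fraction tends to zero, the rate comes within a logarithmic factor of optimal, but the Riesz bounds degenerate. In several variables their bells also need a second hidden layer.

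The question of accuracy alone has since been settled. Optimal Sobolev rates with one hidden layer were obtained by Mhaskar [3] and Petrushev [4]. Recent constructions attain them with explicit parameters for smooth transfer functions [5–7]. The corresponding results on stability are largely negative. Gram matrices have polynomially growing condition numbers for powers of the ReLU on the sphere [8], and exponentially growing ones for several families of smooth neurons [9, 10]. Bi and Deng [10] identify the combination of accuracy with a stable computation of the coefficients as the remaining challenge. Orthogonalizing the neurons does not meet the requirements of [2], because each resulting function may involve all of the neurons, with very large weights.

Harmonic analysis supplies part of an answer. Petrushev [11] and Kyriazis and Petrushev [12] perturbed wavelet bases into bases whose elements use boundedly many shifts and dilates of one decaying function. Their method essentially settles the case of one variable. For $d\ge2$ it does not apply directly, because one hidden layer cannot produce localized functions [13].

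The ridgelets of Candès [14] have the right shape, but they form a redundant frame, so their coefficients are not unique. Donoho's orthonormal ridgelets [15] are not ridge functions. The Riesz basis of Schneider and Vybíral [16] consists of piecewise linear waves, and the number of neurons in each grows with its frequency.

The objective of this paper is to prove that, on a cube of any dimension, one hidden layer yields a stable, nonredundant basis of any prescribed order, with a bounded number of neurons per element. Section 2 states the result and shows why depth cannot repair the single-scale method. Section 3 introduces the ridge-like functions used in the construction. Section 4 removes their redundancy and treats the boundary. Section 5 derives the convergence and conditioning of the network approximation. Section 6 gives examples, and Section 7 summarizes. Proofs of the propositions are collected in the Appendix.

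## 2. Feed-Forward Networks and Assembled Bases

A network with one hidden layer and $m$ neurons is a function

$$\Phi(x)=\sum_{k=1}^m \gamma_k\,\sigma(w_k\cdot x+b_k),\qquad x\in\mathbf R^d,\tag{2}$$

with real parameters. Let $r\ge1$ be an integer. The transfer function $\sigma$ is called *admissible of order $r$* if some network $\varphi$ of the form (2) in one variable satisfies

$$0<\|\varphi\|_{L^1(\mathbf R)}<\infty,\qquad \varphi^{(r+1)}\ \text{is a finite measure}.\tag{3}$$

The derivative is taken in the sense of distributions. The usual choice of $\varphi$ is a finite difference of $\sigma$, such as $\tanh(t+1)-\tanh(t-1)$.

**Theorem 1.** *Let $d,r\ge1$ be integers, let $\Omega=(0,1)^d$, and let $\sigma$ be admissible of order $r$. There are an integer $m$, constants $C_1,C_2,C_3>0$, and networks $\Phi_1,\Phi_2,\dots$ of the form (2), each with at most $m$ neurons, with the following properties.*

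*(i) For every $s\in[0,r]$, each $f\in H^s(\Omega)$ has a unique expansion $f=\sum c_n\Phi_n$ converging in $H^s(\Omega)$, and*

$$C_1\sum_n n^{2s/d}|c_n|^2\le\Big\|\sum_n c_n\Phi_n\Big\|_{H^s(\Omega)}^2\le C_2\sum_n n^{2s/d}|c_n|^2.\tag{4}$$

*Thus $\{n^{-s/d}\Phi_n\}$ is a Riesz basis of $H^s(\Omega)$.*

*(ii) The parameters of $\Phi_n$ satisfy $|w_k|,|b_k|\le C_3n^{1/d}$ and $|\gamma_k|\le C_3n^{1/(2d)}$.*

The factor $n^{1/(2d)}$ is the $L^2$ normalization of a slab of thickness $n^{-1/d}$. Apart from this factor the output weights are bounded, so the assembly does not rely on increasingly severe cancellation.

The basis uses neurons of many widths. One might hope instead to keep the stable single-scale method of [2] and to raise its order by making the bell a deeper network. For the hyperbolic tangent in one variable this is impossible.

**Proposition 1.** *Let $\phi_1,\dots,\phi_q:\mathbf R\to\mathbf R$ be finite layered networks of any depth, with transfer function $\tanh$ and affine output, that tend to zero at $\pm\infty$. There are no polynomials $P_1,\dots,P_q$ such that*

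$$\sum_{i=1}^q\sum_{k\in\mathbf Z}P_i(k)\,\phi_i(x-k)=x\qquad\text{for all }x\in\mathbf R.\tag{5}$$

*In particular, no such network $\phi$ satisfies the Strang–Fix conditions of order two, namely $\hat\phi(0)\ne0$ and $\hat\phi(2\pi l)=\hat\phi'(2\pi l)=0$ for all integers $l\neq0$.*

For a generator of this kind with nonzero integral, these conditions are necessary for convergence beyond first order [17]. The first-order limit observed in [2] therefore persists at every depth. Proposition 1 is not used in the proof of Theorem 1.

## 3. Properties of Ridge Molecules

A *graded set* is a disjoint union $\Lambda=\bigcup_{j\ge0}\Lambda_j$ with $\#\Lambda_j\le C2^{jd}$. The elements of $\Lambda_j$ have *level* $j$. The space $\ell^s(\Lambda)$ has the norm

$$\|c\|_{\ell^s}^2=\sum_j4^{js}\sum_{\lambda\in\Lambda_j}|c_\lambda|^2.$$

The positive integers $\mathbf N$ are graded by giving $n$ the level $\lfloor d^{-1}\log_2n\rfloor$.

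The following convention applies throughout. Operators between scales such as $\ell^s$ and $H^s$ are bounded for both $s=0$ and $s=r$. The *norm* of an operator is the larger of its two norms, and limits refer to this norm. An *isomorphism* is invertible for both values of $s$. Adjoints refer to the inner products for $s=0$.

A matrix between graded sets is *sparse* if its entries are bounded, each row and column has boundedly many nonzero entries, and those entries connect levels that differ by a bounded amount. A limit of sparse matrices is *almost sparse*. Both classes are closed under sums and products.

A *ridge molecule* of level $j$, with parameters $(u,p)\in S^{d-1}\times\mathbf R$ and amplitude $a\in C_c^\infty(\mathbf R^d\times(0,\infty))$, is the function

$$g(x)=2^{j/2}\int_0^\infty a(x,\tau)\,e^{i\tau2^j(u\cdot x-p)}\,d\tau.\tag{6}$$

It oscillates across the hyperplane $u\cdot x=p$ at scale $2^{-j}$ and varies slowly along it. The terminology and the type of estimate in Eq. (7) below follow the theory of molecules in [18].

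An operator $Mc=\sum c_\lambda g_\lambda$ is *molecular, with density $\mu$*, if the following hold.

1. Each column $g_\lambda$ is zero or is a molecule with the level of $\lambda$.
2. The amplitudes have a common compact support and are uniformly bounded in each $C^k$ norm. The offsets are bounded.
3. At level $j$ there are at most $\mu2^{jd}$ nonzero columns, and at most $\mu$ of them have parameters in any one ball of radius $2^{-j}$.

A limit of finite sums of molecular operators is *almost molecular*.

The following operators on $H^s(\mathbf R^d)$ are called *elementary*:

- multiplication by a function in $C^\infty$ with all derivatives bounded, including the function itself;
- composition with an invertible affine map;
- $\chi\mathcal H$ acting in one coordinate, where $\chi\in C_c^\infty(\mathbf R)$;
- $f\mapsto\langle f,h\rangle k$ acting in one coordinate, where $h,k\in C_c^\infty(\mathbf R)$.

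Let $\mathcal E$ be the closed algebra that they generate.

**Proposition 2.** *Let $M$ and $M'$ be molecular.*

*(a) The operators $M:\ell^s\to H^s(\mathbf R^d)$ and $M^*:H^s(\mathbf R^d)\to\ell^s$ have norm at most $C\mu^{1/2}\sup_\lambda\|a_\lambda\|_{C^k}$. Here $C$ and $k$ depend only on $d$, $r$ and the common support of the amplitudes.*

*(b) There is a constant $C_0$, depending only on the supports, such that for every $K$ the columns of $M$ and $M'$ satisfy*

$$|\langle g,g'\rangle|\le C_K\begin{cases}(1+2^j|u-u'|+2^j|p-p'|)^{-K},&|j-j'|\le C_0,\\ 2^{-K\max(j,j')},&|j-j'|>C_0.\end{cases}\tag{7}$$

*The matrix $M'^*M$ is almost sparse. This remains true if $M$ is only almost molecular.*

*(c) An almost molecular operator remains almost molecular when multiplied on the right by an almost sparse matrix, or on the left by a member of $\mathcal E$.*

The next proposition connects molecules to networks. It is the only place where the transfer function enters the construction.

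**Proposition 3.** *Let $\sigma$ be admissible of order $r$, let $M$ be real and almost molecular, and let $\varepsilon>0$. The operator $c\mapsto(Mc)|_\Omega$ is within $\varepsilon$ in norm of an operator whose columns are networks (2) with a common bound on the number of neurons. In a column of level $j$, the input weights and biases are $O(2^j)$ and the output weights are $O(2^{j/2})$.*

## 4. Construction of the Assembled Basis

A small perturbation of an isomorphism is an isomorphism. As in [11, 12], it is therefore enough to find an ideal basis that can be perturbed into networks. By Proposition 3, the restriction of an almost molecular operator will serve. Two difficulties must be overcome: natural families of molecules are redundant, and a molecule cannot be cut off sharply at a face of the cube.

### 4.1 First Step: Removing the Redundancy

Let $\Gamma$ be the group generated by the reflections in the faces of $\Omega$. Let $X^s$ be the space of $\Gamma$-invariant functions in $H^s_{\rm loc}(\mathbf R^d)$, with the Sobolev norm of the torus $(\mathbf R/2\mathbf Z)^d$. These functions are cosine series.

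**Proposition 4.** *There is a real isomorphism $\Psi:\ell^s(\mathbf N)\to X^s$ such that $\beta\Psi$ is almost molecular for every $\beta\in C_c^\infty(\mathbf R^d)$.*

The proof combines a smooth projection of Coifman–Meyer type [19] with a ridgelet frame like that of [20]. Together they identify $X^s$ with the range of an almost sparse idempotent matrix.

A basis of that range is then obtained by Pełczyński's decomposition method [21], in which an unwanted summand is passed down an infinite row of copies. Here each copy is placed one level above the preceding one. Since the sizes of the levels grow geometrically, all of the copies fit, and the Sobolev weights are preserved up to constants.

### 4.2 Second Step: Restoring the Boundary Values

Smooth members of $X^s$ have vanishing odd normal derivatives on the faces. Simple restriction to $\Omega$ therefore gives no rate better than that of a cosine series. The following proposition removes this limitation for $L^2$ and $H^r$ at the same time.

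Write $X_1^s$ for $X^s$ when $d=1$. Fix $\beta_1\in C_c^\infty(\mathbf R)$, real, symmetric about $1/2$, and equal to one on $[-1/2,3/2]$.

**Proposition 5.** *There is a real operator $T$ on functions of one variable such that*

$$f\mapsto T(\beta_1f)|_{(0,1)}\tag{8}$$

*is an isomorphism of $X_1^s$ onto $H^s(0,1)$. Acting in any one coordinate of $\mathbf R^d$, the operator $T$ belongs to $\mathcal E$.*

Near the endpoint $0$, the operator $T$ is modelled on

$$T_0=\cos B_0+(\sin B_0)\,\mathcal H,\qquad B_0=\frac\pi2\Big(\frac12I+\frac{W-I}{\delta}\Big),\tag{9}$$

where $Wf(x)=e^{-\delta/2}f(e^{-\delta}x)$ and $\delta=r^{-2}$. Dilations have long been used to match derivatives at a boundary [22]. Here they are combined with the Hilbert transform, which supplies the missing odd derivatives.

As motivation, the formal limit $\delta\to0$ of $T_0$ sends $\cos wx$ to $e^{-wx}$, which has no vanishing derivative at zero. That limit is not boundedly invertible, whereas the operator with $\delta=r^{-2}$ is.

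### 4.3 Proof of Theorem 1

Apply the map (8) in each coordinate. Its tensor power maps $X^0$ isomorphically onto $L^2(\Omega)$. It does the same for the spaces having $r$ derivatives in one chosen coordinate and none in the others.

The intersections of these $d$ spaces are $X^r$ and $H^r(\Omega)$, respectively. For $X^r$ this follows from cosine series. For $H^r(\Omega)$ it follows by applying a one-dimensional extension operator in each variable and taking the Fourier transform. Hence, with $\beta(x)=\prod_i\beta_1(x_i)$, the map

$$c\mapsto\big(T^{\otimes d}\beta\Psi c\big)\big|_\Omega\tag{10}$$

is an isomorphism of $\ell^s(\mathbf N)$ onto $H^s(\Omega)$.

The operator $T^{\otimes d}\beta\Psi$ is almost molecular by Propositions 2(c), 4 and 5. Apply Proposition 3 with $\varepsilon$ smaller than the reciprocal of the norm of the inverse of (10). The resulting operator is an isomorphism for $s=0$ and $s=r$, and its two inverses agree on $H^r(\Omega)$. By interpolation it is an isomorphism for all $s\in[0,r]$, with uniform bounds when $H^s(\Omega)$ carries the interpolation norm.

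Its columns are the networks $\Phi_n$. Since $2^j$ is comparable to $n^{1/d}$, both assertions follow. □

## 5. Convergence and Conditioning of the Network Approximation

Let $V_N$ be the span of $\Phi_1,\dots,\Phi_N$. Its members are networks with one hidden layer and at most $mN$ neurons.

**Corollary.** *Under the hypotheses of Theorem 1 the following hold, with constants independent of $N$.*

*(a) For $0\le s\le r$, the $H^s(\Omega)$ Gram matrix of $\{n^{-s/d}\Phi_n\}_{n\le N}$ has condition number at most $C_2/C_1$.*

*(b) If $f_N$ is the $L^2(\Omega)$ least-squares approximation of $f$ from $V_N$, then*

$$\|f-f_N\|_{H^\nu(\Omega)}\le CN^{-(\alpha-\nu)/d}\|f\|_{H^\alpha(\Omega)},\qquad0\le\nu\le\alpha\le r.\tag{11}$$

*(c) Suppose $r>d/2$. There is $c>0$ such that, if one point is chosen arbitrarily in each cell of a uniform grid of mesh $h\le cN^{-1/d}$, the discrete least-squares matrix also has bounded condition number.*

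Part (a) is Eq. (4) for finite sums. Equation (4) also gives the inverse inequality

$$\|g\|_{H^\nu}\le CN^{\nu/d}\|g\|_{L^2},\qquad g\in V_N.\tag{12}$$

For (b), let $g_N$ be the $N$-th partial sum of the expansion of $f$. By Eq. (4), it satisfies the bound (11). Moreover $\|g_N-f_N\|_{L^2}\le\|g_N-f\|_{L^2}$. Applying Eq. (12) to $g_N-f_N$ proves (b).

For (c), let $\bar g$ be the function that equals, on each cell, the sampled value of $g\in V_N$. The Sobolev and Poincaré inequalities on the cells, followed by Eq. (12), give

$$\|g-\bar g\|_{L^2}\le C\sum_{k=1}^rh^k\|g\|_{H^k}\le\tfrac12\|g\|_{L^2}$$

when $c$ is small. The discrete and continuous norms are therefore equivalent on $V_N$.

The exponent in Eq. (11) cannot be improved by any sequence of $N$-dimensional linear spaces [23]. It is the exponent reached in [3–7], and the logarithm of [2] is absent. The additional content here is that this rate comes with bounded condition numbers, nested spaces, and a bounded number of neurons per basis function. In particular, gradient descent on the coefficients, with a suitable fixed step, converges geometrically at a rate independent of $N$.

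There is no conflict with [8–10]. Those results treat every neuron as a separate basis function. The space $V_N$ is an $N$-dimensional subspace of the span of at most $mN$ neurons, and Eq. (4) shows that it avoids the nearly dependent directions.

## 6. Examples of the Network Approximation

For the hyperbolic tangent, the logistic function, the arctangent and the error function, a first difference satisfies Eq. (3) for every $r$. The Gaussian satisfies it directly. For the softplus, SiLU and GELU functions, a second difference does so. Theorem 1 thus gives stable bases of every finite order for each of these transfer functions.

For $\sigma(t)=\max(t,0)^k$, the difference of order $k+1$ is a multiple of a B-spline, and every $r\le k$ is allowed. The ReLU therefore yields a single sequence that is stable in both $L^2(\Omega)$ and, after rescaling, $H^1(\Omega)$.

As an example from mechanics, consider $-\nabla\cdot(\kappa\nabla f)+f=F$ on $\Omega$ with natural boundary conditions, where $\kappa$ is bounded above and below by positive constants. By Eq. (4), the Galerkin matrix in the basis $\{n^{-1/d}\Phi_n\}_{n\le N}$ has bounded condition number. If the solution lies in $H^\alpha(\Omega)$ with $1\le\alpha\le r$, Céa's lemma and Eq. (11) give an energy error $O(N^{-(\alpha-1)/d})$.

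## 7. Conclusions

On a cube, accuracy and stability are compatible for networks with one hidden layer and prescribed nonlinear parameters. For every dimension, every finite order $r$, and every transfer function admissible of that order, boundedly many neurons per element suffice to assemble a Riesz basis of the Sobolev spaces up to order $r$. One least-squares fit then approximates a function and its derivatives at the optimal linear rate. For the hyperbolic tangent in one variable, deepening the generator of the stable single-scale method cannot achieve this.

The result is an existence theorem. The number $m$ and the ratio $C_2/C_1$ produced by the proof may be very large, and no numerical performance is claimed. The basis functions are not local. The proof uses the product structure of the cube, and no basis is asserted for curved domains. Finding economical values of $m$ is the natural next problem.

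## References

1. Saarinen, S., Bramley, R., and Cybenko, G., "Ill-Conditioning in Neural Network Training Problems," *SIAM J. Sci. Comput.*, Vol. 14, 1993, pp. 693–714.
2. Meade, A.J., and Zeldin, B.A., "Approximation Properties of Local Bases Assembled From Neural Network Transfer Functions," *Mathematical and Computer Modelling*, 1998.
3. Mhaskar, H.N., "Neural Networks for Optimal Approximation of Smooth and Analytic Functions," *Neural Computation*, Vol. 8, 1996, pp. 164–177.
4. Petrushev, P., "Approximation by Ridge Functions and Neural Networks," *SIAM J. Math. Anal.*, Vol. 30, 1998, pp. 155–189.
5. Fu, Z., and Wang, Y., "Optimal Sobolev Approximation by Deterministic and Random Shallow Sigmoidal Networks," arXiv:2608.19797, 2026.
6. Li, J., Mao, T., and Xu, J., "Sharp Sobolev Approximation on General Domains by Linearized Shallow Networks with Analytic Activations," arXiv:2608.18520, 2026.
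7. Bi, R., and Deng, W., "Fully Deterministic Shallow Neural Networks with Localized Activations: Construction and Optimal Sobolev Approximation," arXiv:2610.09338, 2026.
8. Liu, X., Mao, T., and Xu, J., "Condition Numbers and Eigenvalue Spectra of Shallow Networks on Spheres," arXiv:2511.02625, 2025.
9. Ming, P., and Yu, H., "Spectral Convergence of Random Feature Method in Multiple Dimensions," arXiv:2609.03401, 2026.
10. Bi, R., and Deng, W., "Fully Deterministic Shallow Neural Networks with Localized Activations: Condition Number Estimates," arXiv:2610.09357, 2026.
11. Petrushev, P., "Bases Consisting of Rational Functions of Uniformly Bounded Degrees or More General Functions," *J. Funct. Anal.*, Vol. 174, 2000, pp. 18–75.
12. Kyriazis, G., and Petrushev, P., "New Bases for Triebel–Lizorkin and Besov Spaces," *Trans. Amer. Math. Soc.*, Vol. 354, 2002, pp. 749–776.
13. Chui, C.K., Li, X., and Mhaskar, H.N., "Neural Networks for Localized Approximation," *Math. Comp.*, Vol. 63, 1994, pp. 607–623.
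14. Candès, E.J., "Harmonic Analysis of Neural Networks," *Appl. Comput. Harmon. Anal.*, Vol. 6, 1999, pp. 197–218.
15. Donoho, D.L., "Orthonormal Ridgelets and Linear Singularities," *SIAM J. Math. Anal.*, Vol. 31, 2000, pp. 1062–1099.
16. Schneider, C., and Vybíral, J., "A Multivariate Riesz Basis of ReLU Neural Networks," arXiv:2303.00076, 2023.
17. de Boor, C., DeVore, R.A., and Ron, A., "Approximation from Shift-Invariant Subspaces of $L_2(\mathbf R^d)$," *Trans. Amer. Math. Soc.*, Vol. 341, 1994, pp. 787–806.
18. Grohs, P., Keiper, S., Kutyniok, G., and Schäfer, M., "α-Molecules," arXiv:1407.4424, 2014.
19. Coifman, R.R., and Meyer, Y., "Remarques sur l'analyse de Fourier à fenêtre," *C. R. Acad. Sci. Paris*, Vol. 312, 1991, pp. 259–261.
20. Grohs, P., "Ridgelet-type Frame Decompositions for Sobolev Spaces Related to Linear Transport," *J. Fourier Anal. Appl.*, Vol. 18, 2012, pp. 309–325.
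21. Pełczyński, A., "Projections in Certain Banach Spaces," *Studia Math.*, Vol. 19, 1960, pp. 209–228.
22. Hestenes, M.R., "Extension of the Range of a Differentiable Function," *Duke Math. J.*, Vol. 8, 1941, pp. 183–192.
23. Pinkus, A., *n-Widths in Approximation Theory*, Springer, 1985.
24. Fefferman, C., "Reconstructing a Neural Net from Its Output," *Rev. Mat. Iberoamericana*, Vol. 10, 1994, pp. 507–555.
25. Meyer, Y., *Wavelets and Operators*, Cambridge University Press, 1992.

## Appendix A

### Proof of Proposition 1

The networks are continued into the complex plane, as in Fefferman [24]. Let $t_k(z)=\tanh(w_kz+b_k)$, with $w_k\ne0$, be all of their nonconstant first-layer neurons. Every later neuron is a holomorphic function of the vector $(t_k)$ near the real cube $\prod_k[-1,1]$.

As $\operatorname{Re}z\to\pm\infty$, this vector approaches a corner of the cube exponentially fast, uniformly in $\operatorname{Im}z$. Hence, outside some vertical strip, all neurons are holomorphic and

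$$|\phi_i(z)|\le Ce^{-c|\operatorname{Re}z|}.\tag{13}$$

By induction on the layers, all neurons are holomorphic outside a closed countable set $E$ that lies in this strip and misses $\mathbf R$. Indeed, the complement of a closed countable set is connected. If the argument $y$ of a neuron is holomorphic there and real on $\mathbf R$, then the zeros of $\cosh y$ are isolated there. Adding them to the exceptional set leaves it closed and countable.

The set $E+\mathbf Z$ is also closed and countable. By Eq. (13), the series (5) converges locally uniformly on its connected complement. If Eq. (5) held on $\mathbf R$, it would hold on that complement.

By simultaneous Diophantine approximation there are $y_n\to\infty$ with $e^{2iw_ky_n}\to1$ for all $k$. Then $t_k(x+iy_n)\to t_k(x)$ uniformly for real $x$. For large $n$, the lines $\mathbf R+iy_n$ therefore miss $E$, and the $\phi_i$ are uniformly bounded on them. Together with Eq. (13), this bounds the left side of Eq. (5) at $z=iy_n$. The right side is unbounded, a contradiction.

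Finally, by Poisson summation, the Strang–Fix conditions of order two would give Eq. (5) with one polynomial of degree one. □

### Proof of Proposition 2

*Proof of Eq. (7).* Put $G(\xi,\tau,\tau')=\int a(x,\tau)\overline{a'(x,\tau')}e^{i\xi\cdot x}dx$. This function and all its derivatives decrease rapidly in $\xi$, and

$$\langle g,g'\rangle=2^{(j+j')/2}\iint G(2^j\tau u-2^{j'}\tau'u',\tau,\tau')\,e^{-i(2^j\tau p-2^{j'}\tau'p')}\,d\tau\,d\tau'.$$

If $|j-j'|$ exceeds a suitable $C_0$, the first argument of $G$ has length at least $c2^{\max(j,j')}$. This gives the second bound.

Otherwise, rescale $\tau'$ so that $j'=j$, and substitute $\tau=\tau'+2^{-j}\rho$. The expression becomes

$$\iint G\big(\rho u+\tau'2^j(u-u'),\ \tau'+2^{-j}\rho,\ \tau'\big)\,e^{-i\rho p}\,e^{-i\tau'2^j(p-p')}\,d\rho\,d\tau'.$$

The first argument has squared length $\rho^2+\tau\tau'4^j|u-u'|^2$. The integrand therefore decreases rapidly in both $\rho$ and $2^j|u-u'|$. Each integration by parts in $\tau'$ gains a factor $(2^j|p-p'|)^{-1}$. It costs at most a factor $C(1+2^j|u-u'|)$, which the rapid decrease absorbs. This gives the first bound. The constants involve only finitely many derivatives of the amplitudes, and do not involve the size of the offsets.

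*Part (a).* Equation (7), the density condition and Schur's test bound $M^*M$ on $\ell^0$ by $C\mu\sup\|a_\lambda\|_{C^k}^2$. This proves the case $s=0$.

Write $g[a]$ for the molecule (6). Then

$$\partial_ig[a]=2^j\,g[i\tau u_ia+2^{-j}\partial_ia],\qquad g[a]=2^{-j}\Big(u\cdot\nabla g\Big[\frac a{i\tau}\Big]-g\Big[\frac{u\cdot\nabla a}{i\tau}\Big]\Big).$$

Applying the first identity up to $r$ times bounds $M:\ell^r\to H^r$. Applying the second $r$ times, and integrating by parts, bounds $M^*:H^r\to\ell^r$.

*Part (b).* Retain the entries of $M'^*M$ with $\max(j,j')\le R$. Retain also those with $|j-j'|\le C_0$ and $2^j(|u-u'|+|p-p'|)\le R$. The retained matrix is sparse. By Eq. (7) with $K$ large, the Schur bounds of the remainder, with or without the weights $2^{(j'-j)r}$, tend to zero as $R\to\infty$. The assertion for almost molecular $M$ follows from the boundedness of $M'^*$.

*Part (c).* By taking sums and limits, it suffices to treat a molecular operator together with a sparse matrix or an elementary operator.

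A sparse matrix is a finite sum of sparse matrices with at most one nonzero entry per column. Such a matrix multiplies molecules by bounded numbers, repeats each boundedly often, and changes its assigned level by a bounded amount. Rescaling $\tau$ absorbs the change of level, and the density stays finite.

A smooth multiplier changes only the amplitudes. The affine substitution $x\mapsto Ex+e$ rescales $\tau$ by $|E^Tu|$ and sends $(u,p)$ to $(E^Tu,\ p-u\cdot e)/|E^Tu|$. This map is bi-Lipschitz on bounded sets, so the density stays finite.

For the remaining two operators, write $x=(x_1,x')$ and $\omega=2^j\tau u_1$. Let $\hat a$ be the Fourier transform in $x_1$. The operator $\chi\mathcal H$ replaces $a$ by

$$\frac{\chi(x_1)}{2\pi i}\int\operatorname{sgn}(\xi+\omega)\,\hat a(\xi,x',\tau)\,e^{i\xi x_1}d\xi.$$

At fixed $\omega$, all derivatives in $(x,\tau)$ are bounded uniformly in $\omega$. The derivative in $\omega$ is a constant multiple of $\chi(x_1)\hat a(-\omega,x',\tau)e^{-i\omega x_1}$, which decreases rapidly in $\omega$ with all its derivatives. Since $d\omega/d\tau=\omega/\tau$, the new amplitudes are uniformly bounded in each $C^k$ norm.

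The rank-one operator replaces $a$ by $k(x_1)e^{-i\omega x_1}\int \overline{h(y)}\,a(y,x',\tau)e^{i\omega y}dy$. This itself decreases rapidly in $\omega$ with all derivatives, so the same conclusion holds. □

### Proof of Proposition 3

It suffices to treat one molecular operator, allowing complex output weights, and to take real parts at the end. Fix $\chi\in C_c^\infty(\mathbf R^d)$ equal to one on $\Omega$. Columns may be multiplied by $\chi$ whenever Proposition 2(a) is applied.

*Step 1: reduction to one ridge profile.* The amplitudes form a totally bounded set in $C^k$. By Proposition 2(a), they may be replaced by finitely many of them with arbitrarily small error. After splitting the index set, there is a single amplitude $a$.

Fourier inversion in $x$ gives

$$a(x,\tau)=\int_{\mathbf R^d}(\tau/2\pi)^d\,\hat a(\tau v,\tau)\,e^{i\tau v\cdot x}\,dv.$$

Finite Riemann sums converge in $C^k$ for $x$ in the support of $\chi$. It is thus enough to treat columns

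$$2^{j/2}\psi\big(2^j(u\cdot x-p)+v\cdot x\big),$$

where $v$ and $\psi$ are fixed and $\hat\psi\in C_c^\infty(0,\infty)$.

For large $j$, the argument equals $\kappa2^j(u'\cdot x-p')$, where $\kappa=|u+2^{-j}v|=1+O(2^{-j})$ and $(u',p')=(u,p)+O(2^{-j})$. The new parameters have finite density. By Proposition 2(a), replacing $\kappa$ by one at all levels $j\ge j_0$ causes an error $O(2^{-j_0})$.

Apart from finitely many columns, it remains to approximate the operator $M_\psi$ with columns $2^{j/2}\psi(2^j(u_\lambda\cdot x-p_\lambda))|_\Omega$.

*Step 2: dependence on the profile.* Let $\vartheta_{il}(t)=2^{i/2}\vartheta(2^it-l)$ be an orthonormal wavelet basis of $L^2(\mathbf R)$ with $\hat\vartheta\in C_c^\infty(\mathbf R\setminus\{0\})$ [25]. For $e\in L^2(\mathbf R)$, the claim is that

$$\|M_e\|\le C\|e\|_*,\qquad\|e\|_*=\sum_{i,l\in\mathbf Z}\big(2^{ir}+2^{-id/2}\big)|\langle e,\vartheta_{il}\rangle|.\tag{14}$$

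By the triangle inequality it suffices to take $e=\vartheta_{il}$.

If $j+i\ge0$, a column of level $j$ becomes a sum of two molecules of level $j+i$. Their amplitudes are fixed, and their parameters are $\pm(u_\lambda,\ p_\lambda+2^{-i-j}l)$. Their density is at most $C\max(1,2^{-id})$. The change of level multiplies the $\ell^r$ weights by $2^{ir}$. Proposition 2(a) gives the required bound, uniformly in $l$.

There are at most $C2^{-id}$ columns with $j+i<0$, and each is bounded in $H^r(\Omega)$. They contribute at most $C2^{-id/2}$. This proves Eq. (14).

*Step 3: approximation of the profile.* Let $\Delta f(t)=f(t+h)-f(t)$, with $h>0$ so small that $e^{ih\tau}\ne1$ on the support of $\hat\psi$. Then $\psi=\Delta^d\psi_0$ with $\hat\psi_0\in C_c^\infty(0,\infty)$.

The function $\varphi$ of Eq. (3) is real and nonzero, so $\hat\varphi$ is nonzero on some interval of positive frequencies. Finitely many dilates of that interval cover the support of $\hat\psi_0$. Wiener's division lemma states that if $f,\phi\in L^1$ and $\hat\phi$ has no zero on the compact support of $\hat f$, then $f=\phi*G$ for some $G\in L^1$. A partition of unity therefore gives a finite sum

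$$\psi_0=\sum_q\varphi(\lambda_q\,\cdot)*G_q,\qquad\lambda_q>0,\quad G_q\in L^1.$$

Replace each $G_q$ by finitely many point masses, obtained by integrating it over short intervals. Their total mass is at most $\|G_q\|_{L^1}$. This produces networks $\psi_n$ such that $e_n=\psi_0-\psi_n$ tends to zero in $L^1$, while the measures $e_n^{(r+1)}$ have bounded total variation.

The derivatives and the repeated antiderivatives of $\vartheta$ are Schwartz functions. Integration by parts for $i\ge0$, and transfer of the differences to $\vartheta_{il}$ for $i<0$, give

$$\sum_l|\langle\Delta^de_n,\vartheta_{il}\rangle|\le C2^{i/2}\begin{cases}\min\big(\|e_n\|_{L^1},\ 2^{-i(r+1)}\big),&i\ge0,\\ 2^{id}\|e_n\|_{L^1},&i<0.\end{cases}$$

By dominated convergence, $\|\psi-\Delta^d\psi_n\|_*\to0$. By Eq. (14), one fixed network $\Delta^d\psi_n$ can replace $\psi$ in every column of $M_\psi$, with arbitrarily small error.

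The finitely many columns set aside in Step 1 are multiples of functions $\psi(w\cdot x+b)$. After an arbitrarily small change, $w\neq0$. The same replacement applies to them, since $\|e\|_{H^r(\mathbf R)}\le C\|e\|_*$.

Only finitely many network profiles have been used, and each column is a sum of boundedly many terms. The bounds on the number of neurons and on the weights follow. □

### Proof of Proposition 4

*Step 1: a smooth projection.* Choose a real $b\in C_c^\infty(\mathbf R^d)$ with $\sum_{\gamma\in\Gamma}(b\circ\gamma)^2=1$ and $b=1$ on a ball $D$ about the center of $\Omega$. Such a function is obtained by normalizing a cutoff that is positive on $\overline\Omega$ and supported close to it. Define

$$Vf=bf,\qquad V'F=\sum_{\gamma\in\Gamma}(bF)\circ\gamma,\qquad Q=VV'.$$

Then $V'V=I$ on $X^s$. Thus $Q$ is an idempotent on $H^s(\mathbf R^d)$, and $V'$ maps its range isomorphically onto $X^s$.

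The operators $Q$ and $\beta V'$ involve finitely many $\gamma$, so they belong to $\mathcal E$. Also $QF=F$ when $F$ is supported in $D$. It is enough to find a real almost molecular isomorphism of $\ell^s(\mathbf N)$ onto $\operatorname{ran}Q$.

*Step 2: a frame.* Take a radial partition of unity with pieces supported in $2^{j-1}\le|\xi|\le2^{j+1}$. For each $j\ge3$, take a maximal $2^{-j}$-separated set of directions $u$, and an angular partition with pieces supported within $2^{1-j}$ of them. These can be chosen smooth at their natural scales, with the squares of the products $\eta_{j,u}$ satisfying

$$\eta_0+\sum_{j\ge3,\,u}\eta_{j,u}^2=1,$$

where $\eta_0\in C_c^\infty$ is radial.

In the coordinates $\xi=2^j\tau u+\zeta$, with $\zeta\perp u$, each $\eta_{j,u}$ is supported in $1/4\le\tau\le2$, $|\zeta|\le4$. Its derivatives in $(\tau,\zeta)$ are bounded uniformly in $j$ and $u$.

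Let $y$ run over the lattice with spacing $2^{-j-1}$ along $u$ and spacing $1/2$ along an orthonormal basis of $u^\perp$. Put

$$\hat g_{j,u,y}(\xi)=c_d2^{-j/2}\eta_{j,u}(\xi)e^{-i\xi\cdot y}.$$

For the appropriate constant $c_d$, Fourier series show that $f\mapsto\sum_y\langle f,g_{j,u,y}\rangle g_{j,u,y}$ is the multiplier $\eta_{j,u}^2$.

Let $\chi\in C_c^\infty$ be real and equal to one on the support of $b$. Then $\chi g_{j,u,y}$ is a molecule with offset $p=u\cdot y$. Its amplitude is a constant times

$$\chi(x)\int_{u^\perp}\eta_{j,u}(2^j\tau u+\zeta)\,e^{i\zeta\cdot(x-y)}d\zeta.$$

For $n\in\mathbf Z^d$, the molecules with $y\in n+[0,1)^d$ form a molecular operator $S_n$, with density bounded independently of $n$.

Its amplitudes can be taken to be $O((1+|n|)^{-K})$ in every $C^k$ norm, for every $K$. If the component of $y$ in $u^\perp$ is large, this follows by integration by parts in $\zeta$. If $p$ is large, it follows by integration by parts in $\tau$ in Eq. (6).

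By Proposition 2(a), the series $\sum_nS_nS_n^*$ converges in norm. Its sum differs from multiplication by $\chi^2$ by the operator coming from $\eta_0$, which has a $C_c^\infty$ kernel. That operator is a limit of finite-rank operators with real $C_c^\infty$ factors, and every $C_c^\infty$ function is a molecule of level zero.

Truncate the series and separate real and imaginary parts of the columns. This gives real operators $S$ and $\tilde S$, finite sums of molecular operators on a graded set $\Lambda$, with $S\tilde S^*$ as close to $\chi^2$ as desired. Since $Q\chi^2Q=Q$, it can be arranged that $\|Q-QS\tilde S^*Q\|<1$. Define

$$A=\tilde S^*Q,\qquad S_1'=\sum_{k\ge0}(Q-QS\tilde S^*Q)^kQS,\qquad P=AS_1'.$$

By Proposition 2(b,c), the operator $S_1'$ is almost molecular and $P$ is almost sparse. The series gives $S_1'A=Q$ and $QS_1'=S_1'$. Hence $P^2=P$, and $S_1'$ maps $\operatorname{ran}P$ isomorphically onto $\operatorname{ran}Q$, with inverse $A$.

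*Step 3: a copy of $\ell^s(\mathbf N)$ inside the range.* Call a graded set *full* if it has at least $c2^{jd}$ elements of level at most $j$, for all large $j$. Listing a full set by increasing level identifies it with $\mathbf N$ and changes levels by a bounded amount. This identification and its inverse are sparse.

Choose a real $a_0\in C_c^\infty(D)$ equal to one on a smaller concentric ball. Choose a real nonzero $\psi$ with $\hat\psi\in C_c^\infty(\mathbf R\setminus\{0\})$. For a large integer $R$, let $M$ have the columns

$$2^{j/2}a_0(x)\,\psi\big(2^j(u\cdot x-p)\big),\qquad j=R,2R,3R,\dots$$

At each level, $(u,p)$ runs over a maximal $R2^{-j}$-separated set subject to two conditions: $u_1\ge1/2$, and the hyperplane passes within half the smaller radius of the center. The index set is full.

Each column is a sum of two molecules, with parameters $\pm(u,p)$. The diagonal entries of $M^*M$ are bounded above and below, uniformly for large $R$. By Eq. (7) and Schur's test, the norm of the off-diagonal part tends to zero as $R\to\infty$. For a fixed large $R$, a Neumann series shows that $(M^*M)^{-1}$ exists and is almost sparse.

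Identify the index set with $\mathbf N$. Since $QM=M$, the almost sparse matrices

$$F=AM,\qquad G=(M^*M)^{-1}M^*S_1'$$

satisfy $GPF=I$. Consequently $P'=P-PFGP$ is an almost sparse idempotent, and

$$(y,z)\mapsto PFy+z\tag{15}$$

is an isomorphism of $\ell^s(\mathbf N)\oplus\operatorname{ran}P'$ onto $\operatorname{ran}P$.

*Step 4: absorbing the remainder.* Give the element $(\lambda,k)$ of $\Lambda\times\{0,1,2,\dots\}$ the level of $\lambda$ plus $k$. There are at most $\sum_{j\le J}\#\Lambda_j\le C2^{Jd}$ elements of level $J$, so this set is graded.

Let $Z$ be its sequence space, with elements $(z_0,z_1,\dots)$, $z_k\in\ell^s(\Lambda)$. Consider

$$(z_k)\mapsto\Big(\big(P'z_{k+1}+(I-P')z_k\big)_{k\ge0},\ P'z_0\Big).\tag{16}$$

This map is almost sparse, because the same sparse approximation to $P'$ serves in every copy and the shift changes levels by one. It is an isomorphism of $Z$ onto $Z\oplus\operatorname{ran}P'$. Its bounded inverse sends $((y_k),z)$ to

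$$z_0=z+(I-P')y_0,\qquad z_{k+1}=P'y_k+(I-P')y_{k+1}.$$

The index set of $\ell^s(\mathbf N)\oplus Z$ is full. Relabeling, the map (16), a second relabeling, and the map (15) give the chain of isomorphisms

$$\ell^s(\mathbf N)\to\ell^s(\mathbf N)\oplus Z\to\ell^s(\mathbf N)\oplus Z\oplus\operatorname{ran}P'\to\ell^s(\mathbf N)\oplus\operatorname{ran}P'\to\operatorname{ran}P.$$

Their composition $J$ is real and almost sparse. Then $\Psi=V'S_1'J$ has the required properties. □

### Proof of Proposition 5

*Step 1: the half-line.* The first claim is that $f\mapsto(T_0f)|_{(0,\infty)}$ maps the even functions in $H^s(\mathbf R)$ isomorphically onto $H^s(0,\infty)$.

Let $\mathcal Mf(z)=\int_0^\infty f(x)x^{z-1}dx$ be the Mellin transform. Up to a constant, it is an isometry from $L^2(0,\infty)$ onto $L^2$ of the line $\operatorname{Re}z=1/2$. It turns $B_0$ into multiplication by $\frac\pi2\theta(z)$, where

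$$\theta(z)=\frac12+\frac{e^{\delta(z-1/2)}-1}{\delta}.$$

Put

$$D(z)=\cos\Big(\frac\pi2\big(z-\theta(z)\big)\Big).$$

The function $D$ has no zero in the strip $1/2-r\le\operatorname{Re}z\le1/2$. To see this, write $\delta(z-1/2)=\xi+i\eta$, with $-\delta r\le\xi\le0$. Then

$$\operatorname{Im}\big(z-\theta(z)\big)=\frac{\eta-e^\xi\sin\eta}{\delta},$$

which vanishes only for $\eta=0$. In that case

$$|z-\theta(z)|=\frac{e^\xi-1-\xi}{\delta}\le\frac{\delta r^2}2=\frac12.\tag{17}$$

Thus $z-\theta(z)$ is never an odd integer. Since $\theta$ is bounded in the strip, $|D(z)|$ is comparable there to $e^{\pi|\operatorname{Im}z|/2}$.

Write an even function as $f(x)=\int_0^\infty h(w)\cos(wx)\,dw$. The Hilbert transform replaces the cosine by a sine. The classical Mellin formula for cosine and sine transforms says that the transform with kernel $\cos(wx+\phi)$ has Mellin transform

$$\Gamma(z)\cos(\pi z/2+\phi)\,\mathcal Mh(1-z),$$

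where $\Gamma(z)$ now denotes Euler's function. Also $(Wf)'=e^{-\delta}Wf'$. For even $f\in H^k(\mathbf R)$ with $0\le k\le r$, these facts give

$$\mathcal M\big[(T_0f)^{(k)}\big](z)=(-1)^k\,\Gamma(z)\,D(z-k)\,\mathcal M[w^kh](1-z),\qquad\operatorname{Re}z=\tfrac12.\tag{18}$$

Because $|\Gamma(\frac12+iy)|^2=\pi/\cosh\pi y$, the factor $\Gamma(z)D(z-k)$ is bounded above and below in modulus. Hence $\|(T_0f)^{(k)}\|_{L^2(0,\infty)}$ is comparable to $\|f^{(k)}\|_{L^2(\mathbf R)}$. The map is therefore injective with closed range for $s=0$ and $s=r$.

Define $h$ by $\mathcal Mh(1-z)=1/D(z)$. The right side is holomorphic and exponentially decreasing in the strip. Shifting the contour in the inversion formula shows that $w^kh\in L^2$ for $0\le k\le r$. The corresponding $f$ lies in $H^r(\mathbf R)$, and Eq. (18) with $k=0$ gives $T_0f=e^{-x}$ on $(0,\infty)$.

Since $T_0$ commutes with dilations, the range contains $e^{-\lambda x}$ for every $\lambda>0$. These functions span a dense subspace of $H^s(0,\infty)$, by uniqueness of the Laplace transform of distributions supported in $[0,\infty)$. The claim follows.

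*Step 2: an operator on the interval.* Let $\chi\in C_c^\infty(-1/4,1/4)$ be real and equal to one near zero. Let $\iota F(x)=F(1-x)$. Define

$$B=\chi B_0\chi-\iota\chi B_0\chi\iota,\qquad U_\pm=\cos B\pm(\sin B)\mathcal H,\qquad Lf=U_+(\beta_1f)|_{(0,1)}.$$

The power series converge in norm, also when the operators act in one coordinate of $\mathbf R^d$. A compactly supported cutoff can be inserted between $\sin B$ and $\mathcal H$ without changing the product. Hence $U_+\in\mathcal E$. Since $\iota$ anticommutes with both $B$ and $\mathcal H$, it commutes with $U_+$.

The commutator $[\mathcal H,\chi]$ maps $L^2$ into $H^r$, because its kernel and the $x$-derivatives of its kernel are square integrable. Moreover $\mathcal H$ commutes with dilations about any point. Thus $[\mathcal H,B]$ maps $L^2$ into $H^r$. Summing the power series gives the same for $[\mathcal H,\cos B]$ and $[\mathcal H,\sin B]$. As $\mathcal H^2=-I$,

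$$U_+U_--I\quad\text{and}\quad U_-U_+-I\quad\text{map }L^2(\mathbf R)\text{ into }H^r(\mathbf R).\tag{19}$$

Similarly, $T_0$ has the exact inverse $\cos B_0-(\sin B_0)\mathcal H$.

Say that a function *vanishes near* a closed set $\Sigma$ if it vanishes on an $\epsilon$-neighborhood of $\Sigma$, for some $\epsilon>0$. The kernel of $\mathcal H$ is smooth off the diagonal, with integrable derivatives at infinity. It therefore has the following property:

(P) If $F\in L^2(\mathbf R)$ vanishes near $\Sigma$, its image is the sum of a function vanishing near $\Sigma$ and a function in $H^r(\mathbf R)$.

The dilation $W$ moves supports away from zero. Consequently $B_0$ preserves vanishing on each $\epsilon$-neighborhood of $(-\infty,0]$, $[0,\infty)$ or $\{0\}$. Hence $T_0^{\pm1}$ have property (P) for these sets.

In the same way, $B$ preserves vanishing on each small $\epsilon$-neighborhood of $\mathbf R\setminus(0,1)$, $[0,1]$, $\{0\}$ or $\{1\}$. Hence $U_\pm$ have property (P) for these sets.

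*Step 3: comparison of singularities.* The next claim is that $L$ induces a bijection of the algebraic quotient spaces

$$X_1^0/X_1^r\ \longrightarrow\ L^2(0,1)/H^r(0,1).\tag{20}$$

Call a class *interior* if it has a representative that vanishes near both endpoints. On either side of Eq. (20), the interior classes are represented by functions $F\in L^2$ of compact support in $(0,1)$, taken modulo $H^r$.

If $f$ is the even periodic extension of such an $F$, then $\beta_1f-F$ vanishes near $[0,1]$. By (P), the operator $L$ therefore preserves interior classes and acts on them as $F\mapsto U_+F$. By (P) and Eq. (19), this action is bijective, with inverse induced by $U_-$.

After division by the interior classes, only the germs at the two endpoints remain. In the domain these are even $L^2$ germs modulo even $H^r$ germs. In the target they are one-sided $L^2$ germs modulo one-sided $H^r$ germs.

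The same description applies to the half-line map of Step 1. That map is bijective modulo $H^r$, by Step 1. It is bijective on the classes that vanish near zero, by property (P) for $T_0^{\pm1}$. It is therefore bijective on germs at zero.

The operators $L$ and $T_0$ induce the same map on these germs. Indeed, choose $\epsilon$ so that $\chi=1$ on $(-\epsilon,\epsilon)$. Both $B$ and $B_0$ preserve vanishing on that interval, and $(B-B_0)F$ vanishes there for every $F$. Their power series thus agree on the interval when applied to the same function. By (P), changing the input away from zero changes the output germ only by an $H^r$ germ.

Hence $L$ is bijective on germs at zero, and by the symmetry $\iota$ also on germs at one. Since it is bijective on the interior classes and on the quotient by them, the map (20) is bijective.

*Step 4: a finite-rank correction.* Injectivity of (20) says that

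$$f\in X_1^0\ \text{ and }\ Lf\in H^r(0,1)\quad\Longrightarrow\quad f\in X_1^r.\tag{21}$$

In particular, the kernel of $L$ in $X_1^0$ lies in $X_1^r$. The two norms are equivalent on it by the open mapping theorem. Since the embedding $X_1^r\subset X_1^0$ is compact, the kernel has finite dimension.

Surjectivity of (20) says that $(f,g)\mapsto Lf+g$ maps $X_1^0\oplus H^r(0,1)$ onto $L^2(0,1)$. The second term is compact, so $L$ has closed range of finite codimension. Thus $L:X_1^0\to L^2(0,1)$ is Fredholm.

To find its index, replace $B_0$ and $B$ by $tB_0$ and $tB$, with $0\le t\le1$, and call the resulting operator $L_t$. The function $D$ becomes $\cos\frac\pi2(z-t\theta(z))$.

In the strip $|\operatorname{Re}z|\le1/2$, the number $z-t\theta(z)$ is again real only for real $z$. For such $z$, Eq. (17) gives

$$|z-t\theta(z)|\le(1-t)|z|+t|z-\theta(z)|\le\tfrac12.$$

The preceding arguments therefore apply to every $L_t$, with $H^1$ in place of $H^r$. So $L_t$ is a norm-continuous family of Fredholm operators from $X_1^0$ to $L^2(0,1)$. Since $L_0$ is restriction, which is invertible, $L=L_1$ has index zero.

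Let $q$ be the dimension of the kernel of $L$. By density, choose real $h_1,\dots,h_q\in C_c^\infty(0,1)$ that give independent functionals on the kernel. Choose real $k_1,\dots,k_q\in C_c^\infty(0,1)$ that span a complement of the range. Set

$$T=U_++\sum_{i=1}^q\langle\,\cdot\,,h_i\rangle k_i.$$

For $s=0$, the map (8) is then injective and has index zero, so it is invertible. If the image of $f$ lies in $H^r(0,1)$, then so does $Lf$, and Eq. (21) gives $f\in X_1^r$. The map is therefore also a bounded bijection for $s=r$. □
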